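# Swap and Delete: An Elementary Additive-One Algorithm for Minimum Degree MSTs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimum degree minimum spanning tree problem, in which the input is a connected graph with edge costs and a degree bound $B_v$ for every vertex $v$. Ravi and Singh gave a polynomial time algorithm that either shows that no minimum spanning tree (MST) meets the bounds, or finds an MST with degrees at most $B_v+k$, where $k$ is the number of distinct costs in an MST.

We give a short, self-contained proof of their theorem with $B_v+1$ in place of $B_v+k$. This bound is already known from the more general theorem of Singh and Lau, so the contribution is the proof. It needs no uncrossing, no inequality description of the spanning tree polytope and no linear programming solver. The algorithm deletes edges one at a time, using only Kruskal's algorithm as a subroutine.

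## 1 Introduction

A graph whose edge costs have ties may have many minimum spanning trees, and some of them spread the load over the vertices better than others. In the minimum degree minimum spanning tree (MDMST) problem, we look for an MST whose maximum degree is as small as possible. We write $\Delta^*$ for this optimum. More generally, each vertex $v$ has its own bound $B_v$, and we look for an MST that respects all the bounds.

With equal costs and $B_v=2$ everywhere, this is the Hamiltonian path problem. So unless P = NP, a polynomial time algorithm must be allowed to exceed the bounds by one.

### 1.1 Previous Work

Fürer and Raghavachari [9] obtained degree $\Delta^*+1$ for equal costs by local search. See [3] for a recent faster algorithm in that case. For general costs, Ravi and Singh [14, Theorem 1] obtained the guarantee $B_v+k$. They use a linear program to split each bound among the cost classes, and then coordinate a strengthened local search across the classes.

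In the more general bounded degree minimum spanning tree (BDMST) problem, one seeks the cheapest tree that meets the bounds, which need not be an MST. Goemans [10] found a tree of at most this cost with degrees at most $B_v+2$. Singh and Lau [15] reached $B_v+1$ by iterative relaxation, and their result implies the theorem of [14].

The simplest earlier proofs that we know are the streamlined analysis of iterative relaxation by Bansal, Khandekar and Nagarajan [1] and the matroid version by Király, Lau and Singh [11]. Textbook accounts appear in [13,17]. These proofs have four parts:

1. Compute an extreme point of an LP with exponentially many constraints.
2. Uncross its tight constraints to get a laminar family, or a chain, that spans them.
3. Count edges against constraints.
4. Exclude equality in the count by finding a linear dependence.

Chekuri, Quanrud and Torres [6] solve the LP approximately, and very quickly, by multiplicative weights. They point out that iterated rounding requires basic solutions, and they round by other methods, with weaker guarantees.

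### 1.2 Our Work and Contributions

We prove the following theorem. Since $k\ge 1$ whenever there are at least two vertices, it contains Theorem 1 of [14].

**Theorem 1.** *There is a deterministic polynomial time algorithm that takes a connected graph $G=(V,E)$, edge costs $c$ and non-negative integer bounds $B_v$, and returns either a certificate that no MST of $G$ meets all the bounds, or an MST $T$ with $\deg_T(v)\le B_v+1$ for every $v\in V$.*

Fractional bounds can be rounded down first, so integrality is no restriction.

We keep two ideas from iterative relaxation [15,1,11]. One is to ignore the bound at $v$ once at most $B_v+1$ edges remain there. The other is the count in part 3, which takes one line. The other three parts are avoided as follows.

- **Swaps replace uncrossing.** Write a fractional MST as a convex combination of trees, and fix one tree $T$ among them. Every edge of the support outside $T$ gives a swap that can be made in either direction, and these swaps are visibly independent (Sections 2 and 3).

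- **Equality in the count needs no separate argument.** All fractional MSTs have the same cost, so we may choose the sign of a move freely. This choice takes care of one degree constraint, which is exactly what the count lacks (Section 3).

- **No extreme point is computed.** The argument tolerates a small error in the degrees, and it is used only to show that some edge can be deleted. An approximate feasibility test therefore suffices, and a short loop around Kruskal's algorithm provides one (Sections 4 and 5).

The individual tools are classical. Lemma 1 is the symmetric exchange property [5], which swap rounding [7] also applies to the trees of a convex combination. The number of independent directions can also be derived from the dimension formula for matroid polytopes [8]. Moving in the kernel of the remaining constraints is the method of Beck and Fiala [2]. The test is Blackwell's approachability argument [4], with the truncated update used in regret matching$^+$ [16]. Könemann and Ravi [12] earlier combined vertex prices with Kruskal's algorithm to control degrees.

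The proof uses the fact that the trees in question are MSTs, and we make no claim about the BDMST problem. The running time is a large polynomial, which we have not tried to reduce.

## 2 Structure of MSTs

Let $n=|V|\ge2$ and $m=|E|$, and discard any loops. Throughout, *MST* means a minimum spanning tree of the original graph $G$. We identify an edge set with its incidence vector in $\mathbb R^E$. For $x\in\mathbb R^E$, we write $\deg_x(v)$ for the sum of $x_e$ over the edges at $v$.

### 2.1 Swapping Edges Between Two MSTs

**Lemma 1.** *Let $T$ and $T'$ be MSTs and let $e\in T'\setminus T$. Then there is an edge $f\in T\setminus T'$ such that $T+e-f$ and $T'-e+f$ are both MSTs.*

*Proof.* The ends of $e$ lie in different components of $T'-e$. So the path in $T$ between these ends has an edge $f$ joining the two components. As $f\neq e$, we have $f\notin T'$. Both $T+e-f$ and $T'-e+f$ are spanning trees. Their costs add up to $c(T)+c(T')$, so both are minimum. ∎

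### 2.2 Fractional MSTs

For $F\subseteq E$, let $P(F)$ be the convex hull of the MSTs contained in $F$. Let

$$W(F)=\{v\in V:\ \deg_F(v)\ge B_v+2\}.$$

Only at these vertices can a tree inside $F$ exceed the bound by more than one. We call $F$ **$\varepsilon$-feasible** if some $x\in P(F)$ satisfies

$$\deg_x(v)\le B_v+\varepsilon\qquad\text{for all } v\in W(F). \tag{1}$$

In particular, an $\varepsilon$-feasible set contains an MST. Our goal is to reach such a set with $W(F)=\emptyset$.

## 3 Some Edge Can Always Be Deleted

The next lemma is the core of the proof. It is a statement of existence, and the algorithm computes none of the objects in its proof.

**Lemma 2.** *Let $0\le\varepsilon\le 1/n$. If $F$ is $\varepsilon$-feasible and $W(F)\ne\emptyset$, then $F-e$ is $\varepsilon$-feasible for some $e\in F$.*

*Proof.* Put $W=W(F)$, fix $w\in W$, and number the edges $e_1,\dots,e_m$. The points of $P(F)$ that satisfy (1) form a nonempty compact set. Choose $x$ in this set so that

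$$L(x)=(\deg_x(w),\,x_{e_1},\dots,x_{e_m})$$

is lexicographically smallest. If $x_e=0$ for some $e\in F$, then $x\in P(F-e)$, and we are done because $W(F-e)\subseteq W$.

Suppose instead that $x_e>0$ for all $e\in F$. Write $x$ as a convex combination, with positive weights, of MSTs contained in $F$. Let $T$ be one of these trees.

*There are at least $|W|$ edges in $F\setminus T$.* The coordinates of $x$ sum to $|T|$, and $\deg_x(v)\le\deg_F(v)$ for every $v$. Hence, by (1) and the definition of $W$,

$$2|F\setminus T|=\sum_{v\in V}\bigl(\deg_F(v)-\deg_x(v)\bigr)\ \ge\ (2-\varepsilon)|W|\ \ge\ 2|W|-1 .$$

Since $|F\setminus T|$ is an integer, it is at least $|W|$.

*Each of these edges gives a two-way move.* An edge $e\in F\setminus T$ has $x_e>0$, so it lies in some tree $T'$ of the combination. Take $f\in T$ from Lemma 1, and let $z^e$ be the vector with $+1$ at $e$, $-1$ at $f$ and $0$ elsewhere. Shifting a small weight $t$ from $T$ to $T+e-f$ shows that $x+tz^e\in P(F)$. Shifting it instead from $T'$ to $T'-e+f$ shows that $x-tz^e\in P(F)$. By convexity, every $z$ in the span of the vectors $z^e$ satisfies $x+tz\in P(F)$ for all sufficiently small $t>0$.

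*Some combination of the moves improves $x$.* Restricted to $F\setminus T$, the vectors $z^e$ are distinct unit vectors. So their span has dimension at least $|W|$, and it contains a vector $z\neq0$ that solves the $|W|-1$ equations

$$\deg_z(v)=0\qquad (v\in W-w).$$

Replacing $z$ by $-z$ if necessary, we may assume that the first nonzero entry of $L(z)$ is negative. In particular, $\deg_z(w)\le0$. For small $t>0$, the point $x+tz$ then lies in $P(F)$ and satisfies (1), and $L(x+tz)$ is lexicographically smaller than $L(x)$. This contradicts the choice of $x$. ∎

If an exact LP solver is allowed, as in [14,15,1,11], the proof can stop here. The LP of [14, Section 2.3], with edge set $F$ and bounds at $W(F)$, decides $0$-feasibility. One checks that $E$ is $0$-feasible and deletes edges, preserving this property, until $W(F)=\emptyset$. The next section removes the need for the solver.

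## 4 Testing Feasibility with Vertex Prices

Put $\eta=1/(mn)$ and $N=m^4n^3$. The test raises the price of a vertex when the current tree overloads it, and lowers the price otherwise.

**Procedure Test$(F,\varepsilon)$**

1. If $F$ contains no MST, reject. Otherwise let $W=W(F)$ and $p=0\in\mathbb R^W$.
2. Repeat $N$ times:
   - (a) Among the MSTs $T\subseteq F$, find one that minimizes $\sum_{v\in W}p_v\deg_T(v)$. Let $g_v=\deg_T(v)-B_v-\varepsilon$ for $v\in W$.
   - (b) If $p\cdot g>0$, reject. Otherwise set $p_v\leftarrow\max(p_v+g_v,\,0)$ for all $v\in W$.
3. Accept.

Step 1 runs Kruskal's algorithm on $F$ and checks whether the result is a spanning tree of the same cost as an MST. Step 2(a) runs Kruskal's algorithm on $F$, breaking ties between edges $uv$ of equal cost in favor of smaller $p_u+p_v$, with price zero outside $W$. This is correct because the same order sorts the weights $c(uv)+\gamma(p_u+p_v)$ for all sufficiently small $\gamma>0$.

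**Lemma 3.** *Let $0\le\varepsilon\le1$. If Test$(F,\varepsilon)$ rejects, then $F$ is not $\varepsilon$-feasible. If it accepts, then $F$ is $(\varepsilon+\eta)$-feasible.*

*Proof.* Rejection in Step 1 means that $P(F)=\emptyset$. On rejection in Step 2, the choice of $T$ gives

$$\sum_{v\in W}p_v\bigl(\deg_x(v)-B_v-\varepsilon\bigr)>0 \tag{2}$$

for every MST $x$ contained in $F$, and hence for every $x\in P(F)$. Since $p\ge0$, no such $x$ satisfies (1).

Now suppose the test accepts. For $v\in W$, both $\deg_T(v)$ and $B_v+\varepsilon$ lie in $[0,m]$, so $\|g\|^2\le nm^2$. Each round has $p\cdot g\le0$, so the new price vector has squared Euclidean length at most

$$\|p+g\|^2\le\|p\|^2+nm^2 .$$

Every final price is therefore at most $\sqrt{Nnm^2}=\eta N$. Each round adds at least $g_v$ to $p_v$, so the $N$ values of $g_v$ sum to at most $\eta N$. Thus the average $x\in P(F)$ of the $N$ trees satisfies $\deg_x(v)-B_v-\varepsilon\le\eta$ for all $v\in W$. ∎

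## 5 Deleting Edges Using the Test

We now combine the two lemmas. Each deletion adds $\eta$ to the error, and the total stays within the tolerance of Lemma 2.

**Algorithm Swap-and-Delete**

1. If Test$(E,0)$ rejects, report that the bounds are infeasible and return its prices $p$. Otherwise set $F=E$ and $j=1$.
2. While $W(F)\neq\emptyset$, try the edges $e\in F$ until Test$(F-e,\,j\eta)$ accepts, and then set $F\leftarrow F-e$ and $j\leftarrow j+1$.
3. Return any MST contained in $F$.

*Proof of Theorem 1.* Since $E$ contains an MST, Test$(E,0)$ can reject only inside its loop. In that case, (2) says that every MST $T$ has $\sum_v p_v\deg_T(v)>\sum_v p_vB_v$. So the non-negative vector $p$ certifies that no MST meets the bounds, and one run of Kruskal's algorithm checks the certificate.

Otherwise, we show that Step 2 always finds an edge and maintains the invariant that $F$ is $j\eta$-feasible. The invariant holds for $j=1$ by Lemma 3. Suppose it holds for $j$ and that $W(F)\neq\emptyset$. As $F$ is nonempty and $|F|=m-j+1$, we have $j\le m$, and so $j\eta\le1/n$. By Lemma 2, some $F-e$ is $j\eta$-feasible, and by Lemma 3 the test cannot reject it. Whichever edge is accepted, Lemma 3 shows that the new set is $(j+1)\eta$-feasible.

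The loop therefore ends, after at most $m$ deletions, with a set $F$ that contains an MST and has $W(F)=\emptyset$. The returned tree $T$ satisfies $\deg_T(v)\le\deg_F(v)\le B_v+1$ for every $v$.

There are at most $m^2+1$ tests, each using at most $N+1$ runs of Kruskal's algorithm. All prices are integer multiples of $\eta$ between $0$ and $\eta N$, so the running time is polynomial. ∎

Finally, run the algorithm with the uniform bounds $B=1,2,\dots$ until it returns a tree. This happens at some $B\le\Delta^*$, so the result is an MST of maximum degree at most $\Delta^*+1$.

## References

1. N. Bansal, R. Khandekar, and V. Nagarajan. Additive guarantees for degree bounded directed network design. In *STOC*, pages 769–778, 2008.
2. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.
3. S. Bhattacharya, E. Farokhnejad, T. Saranurak, and H. Wang. Faster algorithms for minimum degree spanning tree. arXiv:2607.11413, 2026.
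4. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.
5. R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1:161–167, 1969.
6. C. Chekuri, K. Quanrud, and M. R. Torres. Fast approximation algorithms for bounded degree and crossing spanning tree problems. arXiv:2011.03194, 2021.
7. C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.
8. E. M. Feichtner and B. Sturmfels. Matroid polytopes, nested sets and Bergman fans. *Portugaliae Mathematica*, 62:437–468, 2005.
9. M. Fürer and B. Raghavachari. Approximating the minimum degree spanning tree to within one from the optimal degree. In *SODA*, pages 317–324, 1992.
10. M. X. Goemans. Minimum bounded degree spanning trees. In *FOCS*, 2006.
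11. T. Király, L. C. Lau, and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 32(6):703–720, 2012.
12. J. Könemann and R. Ravi. Primal-dual meets local search: Approximating MST's with nonuniform degree bounds. In *STOC*, pages 389–395, 2003.
13. L. C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.
14. R. Ravi and M. Singh. Delegate and conquer: An LP-based approximation algorithm for minimum degree MSTs. In *ICALP*, LNCS 4051, pages 169–180, 2006.
15. M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM*, 62(1), 2015. Preliminary version in *STOC*, 2007.
16. O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.
17. D. P. Williamson and D. B. Shmoys. *The Design of Approximation Algorithms*. Cambridge University Press, 2011.
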